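# TIGHT CONDITIONAL LOWER BOUNDS FOR TWO-STAGE AND MULTI-STAGE CAPACITATED TIME MINIMIZATION TRANSPORTATION PROBLEMS WITH RESTRICTED FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the capacitated time minimization transportation problem in which $K$ stages of prescribed flow share the supplies and link capacities, $p$ of the stages have destination requirements, and the sum of the stage times is minimized. For fixed $K\ge2$ and $1\le p\le K$, enumeration of time thresholds solves an instance with $M$ links in time $M^{\min\{K,p+1\}+o(1)}$, up to a factor polynomial in the bit length of the numbers. It is proved that this exponent cannot be lowered unless satisfiability of arbitrary Boolean circuits can be decided exponentially faster than by exhaustive search. Under this hypothesis, the two-stage problem of Kaur *et al.* [*RAIRO-Oper. Res.* **58** (2024) 2733–2766] has exponent exactly 2. Conversely, if the hypothesis fails, the exponent can be lowered for all large $p$. The same hypothesis gives matching bounds for approximation and for instances with few distinct times. With data in binary, the problem is shown to be W[P]-complete in the number of stages. A numerical example illustrates the construction.

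**Mathematics Subject Classification.** 90C27, 90C60, 90B06, 68Q17.

**Keywords.** Time transportation problem, restricted flow, multi-stage, circuit satisfiability, lower bound.

## 1. Introduction

A transportation problem asks how a commodity should be shipped from sources to destinations. When delivery is urgent, a plan is judged by the slowest link that it uses. This is the time minimization transportation problem, studied by Hammer [9] among others. Binary search reduces it to a logarithmic number of maximum flow computations.

Binary search no longer suffices when the shipment takes place in stages. The stages compete for supplies and link capacities, so a shorter time in one stage may force a longer time in another. Sharma *et al.* [17] and Xie and Li [20] solved a capacitated two-stage problem in which the first stage meets the requirements and the second ships the surplus. P. Kaur *et al.* [10] prescribed the flow of each stage, which gives the two-stage capacitated time minimization transportation problem with restricted flow (TSCTMTP-F). S. Kaur *et al.* [11] showed that the algorithm of [10] can stop at a non-optimal plan, and proposed a corrected one. Zhou and Xie [21] treated requirements in both stages.

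Recently, Paladugu and Khurana [15] considered any number $K$ of stages. They proved that the problem is polynomial when the number $p$ of stages with destination requirements is fixed, and strongly NP-hard when it is not. Friemel *et al.* [7] proved that a related matching problem is W[SAT]-hard in the number of bottlenecks.

These algorithms search through time thresholds and solve a flow problem for each choice. For two stages and $M$ links, this takes quadratic time in the worst case even with an almost-linear flow algorithm. The paper [11] closes by asking for a method that exploits the network structure. The hardness results above do not say how fast such a method could be, since they concern an unbounded number of stages.

This paper answers that question under the hypothesis that, for every $\delta>0$, satisfiability of general Boolean circuits with $v$ inputs cannot be decided in time $2^{(1-\delta)v}$ times a polynomial in their size. Running times below suppress factors polynomial in the bit length of the numbers.

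(i) Under the hypothesis, the optimal exponent of $M$ is $\min\{K,p+1\}$ for all fixed $K\ge 2$ and $1\le p\le K$. In particular, it is 2 for TSCTMTP-F. The statement for all $K$ and $p$ is *equivalent* to the hypothesis (Thm. 6.2).

(ii) Under the hypothesis, the dependence of threshold enumeration on the number of distinct times, and on the accuracy of an approximation, is also optimal (Thm. 6.3).

(iii) Under the stronger hypothesis for CNF formulas of unrestricted width, the same lower bound holds in terms of the size $mn$ of the transportation table, with polynomially bounded data (Thm. 6.4).

(iv) With data in binary, the problem is W[P]-complete when parameterized by $K$ or by $p$ (Thm. 6.6).

The proofs build on several earlier ideas. Goldschlager *et al.* [8] simulated circuits by maximum flows with geometrically growing capacities. The cut formula in Lemma 4.3 is that of the selection problem of Rhys [16], and splitting the variables into blocks follows Williams [18]. Lower bounds for many related maximum flow computations were derived from CNF satisfiability in [2, 5, 12]. Abboud *et al.* [1] based quadratic lower bounds for string problems on branching programs, which are more general than CNF formulas. The new step is a single transportation instance whose trade-off between stage times records the output of an arbitrary circuit on every input. The upper bound for fixed $K$ is essentially known [15], and a short proof is included for completeness.

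The paper is organized as follows. Section 2 formulates the problem, and Section 3 gives the motivation and the hypotheses. Section 4 contains the algorithm and the construction, and Section 5 a numerical example. The complexity results are proved in Section 6, followed by concluding remarks in Section 7.

## 2. Mathematical formulation

The following notation is used.

- $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$: the sources and the destinations.
- $E\subseteq I\times J$: the links, with $M=|E|$. Other pairs have capacity zero. Every source and destination lies on a link.
- $u_{ij}$, $t_{ij}$: the capacity and the time of link $(i,j)$.
- $a_i$: the availability at source $i$.
- $F_l$: the flow of Stage $l$, for $l=1,\dots,K$, where $K\ge2$.
- $b^l_j$: the minimum requirement of destination $j$ in Stage $l$. It is zero for $l>p$, where $1\le p\le K$. The stages $l>p$ are called *free*.
- $\mathcal T=\{0\}\cup\{t_{ij}:(i,j)\in E\}$ and $s=|\mathcal T|\le M+1$.

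All data are non-negative integers smaller than $2^\beta$, where $\beta\ge\log_2(M+1)$. A *plan* is a non-negative integral vector $X=(x^l_{ij})$, indexed by stages and links, such that

$$
\begin{aligned}
&\sum_{l}\sum_{j}x^l_{ij}\le a_i\quad \forall i, &&\sum_l x^l_{ij}\le u_{ij}\quad\forall (i,j),\\
&\sum_i x^l_{ij}\ge b^l_j\quad\forall j,l, &&\sum_{i}\sum_j x^l_{ij}=F_l\quad\forall l.
\end{aligned}\tag{1}
$$

The time of Stage $l$ is $T_l(X)=\max\{t_{ij}:x^l_{ij}>0\}$, and an empty stage has time zero. The problem is

$$
P(K,p)\qquad \min\Big\{\sum_{l=1}^K T_l(X): X\text{ is a plan}\Big\}.
$$

Its optimal value is denoted by $\mathrm{OPT}$. Throughout the paper,

$$q=\min\{p,K-1\},\qquad\text{so that}\qquad q+1=\min\{K,p+1\}.$$

**Remark 2.1.** Problem $P(2,1)$ is TSCTMTP-F [10, 11]. Its special case with $F_1=\sum_jb^1_j$ and $F_1+F_2=\sum_ia_i$ is the problem of [17, 20]. Problem $P(2,2)$ with $F_l=\sum_jb_j^l$ in both stages is the problem of [21].

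**Outline of the existing algorithms.** Algorithm-C of [11] solves at most $s$ restricted transportation problems. For $P(K,1)$, Paladugu and Khurana [15] use $O(s^2)$ maximum flows, or $O(s\min\{K,s\}\log s)$ in a second variant. Each further stage with requirements multiplies their first bound by $s$.

## 3. Drawbacks of threshold enumeration and motivation

Threshold enumeration appears wasteful in three ways.

(1) Consecutive restricted problems may differ in only a few links, which suggests that the work could be shared among them.

(2) The search may continue long after an optimal plan has been found. In Example 3 of [11], the best pair is the 19th of 31. A fast optimality test would avoid this, but the counter-example in [11] shows that stopping rules are delicate.

(3) The exponent of the running time grows with every stage that has requirements.

These drawbacks will be compared with exhaustive search for Boolean circuits. A *circuit* is an acyclic system of *wires*. Each wire is either an input or a *gate*, which applies an arbitrary Boolean function to two earlier wires, not necessarily distinct. The *depth* of a wire is the largest number of gates on a path ending in it. A circuit is satisfiable if some input gives a designated output wire the value 1.

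**Definition 3.1.** Let $\gamma$ be the infimum of the numbers $a\ge0$ such that satisfiability of circuits with $v$ inputs and $g$ gates can be decided in time $2^{av}(g+v)^{O(1)}$. Define $\gamma_{\rm CNF}$ in the same way for CNF formulas with $v$ variables and $g$ clauses of unrestricted width.

**Definition 3.2.** For fixed $K$ and $p$, let $\eta(K,p)$ be the infimum of the numbers $a\ge1$ such that $P(K,p)$, given by its list of links, can be solved in time $O(M^a\beta^{O(1)})$.

Algorithms are deterministic and run on a random access machine. The reductions are deterministic, so the lower bounds extend to randomized algorithms under the randomized form of the hypotheses.

**Remark 3.3.** Clearly $\gamma_{\rm CNF}\le\gamma\le1$. The hypothesis $\gamma_{\rm CNF}=1$ is stated by Cygan *et al.* [4]. It remains open after the subexponential algorithms for formulas of bounded width announced in 2026 (refer to [14], Sect. 1.2). No assumption on bounded width is used here. Apart from Theorem 6.4, the lower bounds need only the weaker hypothesis $\gamma=1$.

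## 4. Theoretical results and proposed algorithm

### 4.1. Strategy to find an optimal plan for given thresholds

For $\theta=(\theta_1,\dots,\theta_p)$, put $G=\sum_{l>p}F_l$ and form a network $\mathcal N(\theta)$. Its nodes are $\sigma$, $\tau$, $d_0$, the sources, the links, and nodes $d_{jl}$ and $d_l$ for $j\in J$ and $1\le l\le p$. For $e=(i,j)\in E$, the arcs and their flow bounds are

$$
\begin{array}{lll}
\sigma\to i\ \ [0,a_i], & i\to e\ \ [0,u_e], & e\to d_{jl}\ \ [0,u_e]\ \text{ if } t_e\le\theta_l,\\
d_{jl}\to d_l\ \ [b^l_j,F_l], & d_l\to\tau\ \ [F_l,F_l], &\\
e\to d_0\ \ [0,u_e], & d_0\to\tau\ \ [G,G]. &
\end{array}
$$

The arc $e\to d_0$ has cost $t_e$, and all other arcs have cost zero. The flow on $e\to d_{jl}$ represents $x^l_e$. The flow $y_e$ on $e\to d_0$ represents $\sum_{l>p}x^l_e$. Hence $\mathcal N(\theta)$ is feasible exactly when some plan has $T_l\le\theta_l$ for all $l\le p$.

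The next result is a minimum cost form of Lemmas 3 and 4 of [15]; refer also to Megiddo [13].

**Theorem 4.1.** *Let $p<K$ and take an integral minimum cost flow in $\mathcal N(\theta)$. List the units of $y$ by non-decreasing time, and give consecutive portions of this list to the free stages in non-decreasing order of $F_l$. The resulting plan minimizes $\sum_{l>p}T_l$ among all plans with $T_l\le\theta_l$ for $l\le p$.*

*Proof.* Write $y[t]=\sum_{e:t_e\le t}y_e$. Suppose that another feasible flow has $y'[t]>y[t]$ for some $t$. The difference of the two flows is a circulation that vanishes on $d_0\to\tau$. It decomposes into simple cycles of the residual network, and one of them increases $y[t]$. This cycle passes through $d_0$ once. It therefore uses an arc $e\to d_0$ forwards and an arc $e'\to d_0$ backwards, with $t_e\le t<t_{e'}$. Its cost is negative, a contradiction. Thus $y$ maximizes $y[t]$ for every $t$.

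Ignore empty stages, and let $C_k$ be the sum of the $k$ smallest flows of free stages. In any competing plan, let $t$ be the $k$th smallest time of a free stage. The free stages of that plan ship at least $C_k$ units on links of time at most $t$, so $y[t]\ge C_k$. Hence the $k$th portion of the list has time at most $t$. Summing over $k$ completes the proof. □

**Algorithm-D.**

**Step 1.** For an exact solution, put $\Theta=\mathcal T^q$. For accuracy $\varepsilon\in[1/s,1]$, put $Z=\lceil 2q/\varepsilon\rceil$ and $\Theta=\bigcup_{k=1}^{\beta}\{2^kz/Z:z=0,\dots,Z\}^q$.

**Step 2.** For every $(\theta_1,\dots,\theta_q)\in\Theta$, do the following, skipping infeasible cases.

(a) If $p<K$, record the plan of Theorem 4.1.

(b) If $p=K$, find by binary search the least $\theta_K\in\mathcal T$ for which $\mathcal N(\theta)$ is feasible, and record a corresponding plan.

**Step 3.** Return the best recorded plan. If there is none, the problem is infeasible.

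**Theorem 4.2.** *For fixed $K$ and $p$, Algorithm-D solves $P(K,p)$ in time $s^qM^{1+o(1)}\beta^{O(1)}$. With accuracy $\varepsilon$, it finds a plan of value at most $(1+\varepsilon)\mathrm{OPT}$ in time $\varepsilon^{-q}M^{1+o(1)}\beta^{O(1)}$.*

*Proof.* Let $X^*$ be optimal. If $\theta_l\ge T_l(X^*)$ for all $l\le q$, the plan recorded in Step 2 has value at most $\sum_{l\le q}\theta_l+\sum_{l>q}T_l(X^*)$. The choice $\theta_l=T_l(X^*)$ proves exactness.

For the approximation, let $T=\max_{l\le q}T_l(X^*)$. If $T=0$, use the zero vector. Otherwise take $k$ with $2^{k-1}\le T<2^k$, and round each $T_l(X^*)$, $l\le q$, up to a multiple of $2^k/Z$. The total increase is at most $q2^k/Z\le\varepsilon T\le\varepsilon\,\mathrm{OPT}$.

Each network has $O(M)$ arcs and integral data of $O(\beta)$ bits. By van den Brand *et al.* [3], an integral minimum cost flow in such a network is found deterministically in time $M^{1+o(1)}\beta^{O(1)}$. □

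### 4.2. Construction of a transportation problem from a circuit

Let $q,r\ge1$ and $N=2^r$. Consider a circuit with wire set $V$ and largest depth $D$, whose $qr$ inputs form $q$ blocks of $r$ wires. A vector $\mathbf k=(k_1,\dots,k_q)\in\{1,\dots,N\}^q$ describes an input, in which block $l$ receives the binary digits of $k_l-1$.

A *literal* $(w,\xi)$ states that wire $w$ has value $\xi\in\{0,1\}$. A *test* is a non-empty list of literals, and it is true if all of them hold. Let $h\ge1$ tests of total length $L$ be given, and let $\varphi(\mathbf k)$ be the number of tests that are false on input $\mathbf k$. The instance will decide whether some input makes some test true.

The times of the first $q$ stages select the input. Each wire has two sources, and the one that corresponds to its value is exhausted. Any shortage is covered from a reserve, which the last stage also needs. The time of the last stage therefore measures the shortage.

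**Weights.** In reverse topological order, put $\omega_w=L+7\sum_{w^*}\omega_{w^*}$. The sum runs over the gates $w^*$ that read $w$, and a gate that reads $w$ twice is counted twice. Then raise the weights of all input wires to their maximum $\Omega$. Thus

$$
\omega_w\ge L+7\sum_{w^*\text{ reads }w}\omega_{w^*}\qquad\forall w\in V.\tag{2}
$$

Define

$$
\Lambda=\sum_{w\in V}\omega_w,\qquad \Delta=2r\Omega,\qquad H=qN,
$$

$$
c_0=\Lambda+h-1,\qquad c_1=\dots=c_H=\Delta,\qquad A=\sum_{t=0}^Hc_t .
$$

**Sources.** Every wire $w$ has two *wire sources* $(w,0)$ and $(w,1)$, each with availability $\omega_w$. There is a *reserve* with availability $A$. There is also a *depot* with availability $Y+A$, where $Y$ is the total requirement of the destinations (a)–(c) below.

**Destinations and links.** There are $q+1$ stages. Requirements that are not mentioned are zero.

(a) Let the gate $w$ apply the function $f$ to the wires $w',w''$. For each $(\xi',\xi'')\in\{0,1\}^2$ there is a destination requiring $2\omega_w$ units in Stage 1. It has links of time $H+1$ from $(w',\xi')$, $(w'',\xi'')$ and $(w,f(\xi',\xi''))$.

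(b) For each test $(w_1,\xi_1),\dots,(w_d,\xi_d)$ and each $i\le d$, there is a destination requiring one unit in Stage 1. It has links of time $H+1$ from $(w_1,\xi_1),\dots,(w_{i-1},\xi_{i-1})$ and $(w_i,1-\xi_i)$.

(c) For each input wire $w$ of block $l$ and each $k\in\{1,\dots,N\}$, there is a destination $j(w,k)$ requiring $2\Omega$ units in Stage $l$. It has a link of time $H+k$ from $(w,\xi)$, where $\xi$ is the value of $w$ when $k_l=k$. If $k<N$, it also has a link of time $H+k+1$ from the depot.

Every destination in (a)–(c) has, in addition, a link of time $H+1$ from the reserve.

(d) For $t=0,\dots,H$ there is a destination $\lambda_t$. It has a link of time $0$ from the reserve and a link of time $t$ from the depot, both of capacity $c_t$. In the *free version*, $\lambda_t$ has no requirement. In the *exact version*, it requires $c_t$ units in Stage $q+1$.

(e) One *surplus* destination requires $2\Lambda+A$ units in Stage 1. It has a link of time $H+1$ from every source.

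All links outside (d) have capacity $\sum_ia_i$, which imposes no restriction.

**Flows.** Put $F_l=\sum_jb^l_j$ for $l\le q$, and $F_{q+1}=A$. Then

$$
\sum_lF_l=Y+2\Lambda+2A=\sum_ia_i.\tag{3}
$$

The free version is an instance of $P(q+1,q)$, and the exact version is an instance of $P(q+1,q+1)$.

### 4.3. Theoretical justification of the construction

**Lemma 4.3.** *Let the sources $i\in U$ have integral availabilities $a_i$. Let each destination $j$ have an integral requirement $b_j$ and uncapacitated links from a set $\Gamma_j\subseteq U$. The least possible total unmet requirement is*

$$
\max_{S\subseteq U}\Big\{\sum_{j:\,\Gamma_j\subseteq S}b_j-\sum_{i\in S}a_i\Big\},
$$

*and an integral shipment attains it.*

*Proof.* In the usual bipartite network, a finite cut contains the supply arcs of some set $S$ and the requirement arcs of all $j$ with $\Gamma_j\not\subseteq S$. These arcs already separate the two terminals. The maximum flow is therefore $\min_S\{\sum_{i\in S}a_i+\sum_{j:\Gamma_j\not\subseteq S}b_j\}$. Subtract this from $\sum_jb_j$. □

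Suppose that each Stage $l\le q$ may use only links of time at most $H+k_l$. Let $R(\mathbf k)$ be the least amount that the destinations (a)–(c) must then receive from the reserve. The next theorem shows that the values of the internal wires affect this amount only through the tests.

**Theorem 4.4.** *For every $\mathbf k\in\{1,\dots,N\}^q$,*

$$
R(\mathbf k)=\Delta\sum_{l=1}^q(N-k_l)+\Lambda+\varphi(\mathbf k).\tag{4}
$$

*Proof.* Let $\bar w$ be the value of wire $w$ on input $\mathbf k$. Consider $j(w,k)$ with $w$ in block $l$.

- If $k<k_l$, the depot can serve it, so it may be disregarded.
- If $k>k_l$, only the reserve can serve it. These destinations need $\Delta\sum_l(N-k_l)$ units in all.
- If $k=k_l$, its only usable source besides the reserve is $(w,\bar w)$.

Apply Lemma 4.3 to the wire sources, the destinations (a) and (b), and the destinations $j(w,k_l)$. Describe $S$ by variables $z_{w,\xi}\in\{0,1\}$. Then

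$$
R(\mathbf k)=\Delta\sum_l(N-k_l)+\max_z\Big\{\sum_{w\in V}\Psi_w(z)+\Phi(z)\Big\}.
$$

Here $\Phi(z)\le L$ counts the destinations (b) all of whose wire sources lie in $S$. For an input wire,

$$
\Psi_w(z)=\omega_w\big(2z_{w,\bar w}-z_{w,0}-z_{w,1}\big),\tag{5}
$$

and for a gate $w=f(w',w'')$,

$$
\Psi_w(z)=\omega_w\Big(2\sum_{\xi',\xi''}z_{w',\xi'}\,z_{w'',\xi''}\,z_{w,f(\xi',\xi'')}-z_{w,0}-z_{w,1}\Big).\tag{6}
$$

Call $w$ *correct* if $z_{w,\bar w}=1$ and $z_{w,1-\bar w}=0$. Put $\chi_w=0$ if $w$ is correct and $\chi_w=1$ otherwise.

Expression (5) equals $\omega_w(z_{w,\bar w}-z_{w,1-\bar w})$. This is $\omega_w$ if $w$ is correct and at most $0$ otherwise. So $\Psi_w(z)\le\omega_w(1-\chi_w)$ for an input wire.

If $w'$ and $w''$ are correct, (6) reduces to (5). In every case (6) is at most $7\omega_w$, because the sum has four terms and a non-zero term forces $z_{w,0}+z_{w,1}\ge1$. Hence, for every gate,

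$$
\Psi_w(z)\le\omega_w\big(1-\chi_w+7\chi_{w'}+7\chi_{w''}\big).
$$

Adding these inequalities and using (2), we get

$$
\sum_w\Psi_w(z)\le\Lambda-\sum_w\chi_w\Big(\omega_w-7\sum_{w^*\text{ reads }w}\omega_{w^*}\Big)\le\Lambda-L\sum_w\chi_w .
$$

If some wire is not correct, then $\sum_w\Psi_w(z)+\Phi(z)\le\Lambda$.

If all wires are correct, then $\sum_w\Psi_w(z)=\Lambda$. In that case the $i$th destination of a test is counted by $\Phi$ exactly when the $i$th literal is the first false literal of the test. So $\Phi(z)=\varphi(\mathbf k)$. The maximum is therefore $\Lambda+\varphi(\mathbf k)$. □

**Theorem 4.5.** *Let $B=q(q+1)N$. In both versions the instance is feasible. Its optimal value is $B$ if some input makes some test true, and $B+1$ otherwise.*

*Proof.* Put $\rho(\mathbf k)=1$ if all tests are false on $\mathbf k$, and $\rho(\mathbf k)=0$ otherwise. Let $t(\mathbf k)$ be the least integer $t\ge0$ with $c_0+t\Delta\ge R(\mathbf k)$. By (4),

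$$
R(\mathbf k)-c_0=\Delta\sum_l(N-k_l)+\big(\varphi(\mathbf k)-h+1\big).
$$

The last bracket equals $1$ if $\rho(\mathbf k)=1$. Otherwise it lies between $1-h$ and $0$, and $\Delta\ge2L>h-1$. Therefore

$$
t(\mathbf k)=\sum_l(N-k_l)+\rho(\mathbf k)\le H,\qquad \sum_l(H+k_l)+t(\mathbf k)=B+\rho(\mathbf k).\tag{7}
$$

*Every plan has value at least $B+\min_{\mathbf k}\rho(\mathbf k)$.* A Stage $l\le q$ delivers exactly its requirements, since $F_l=\sum_jb^l_j$. It is non-empty, so $T_l=H+k_l$ for some $k_l\in\{1,\dots,N\}$. If $T_{q+1}>H$, the value of the plan is at least $(q+1)(H+1)\ge B+2$.

Now let $T_{q+1}=t\le H$. The last stage uses only the links (d). It takes at most $A-R(\mathbf k)$ units from the reserve and at most $c_0+t\Delta$ units from the depot. Since it ships $A$ units, $t\ge t(\mathbf k)$. By (7), the value is at least $B+\rho(\mathbf k)$.

*For every $\mathbf k$, some plan has value at most $B+\rho(\mathbf k)$.* Put $t=t(\mathbf k)$. Serve the destinations (a)–(c) within the thresholds $H+k_l$, taking $R(\mathbf k)$ units from the reserve. In the last stage, send $c_i$ units to each $\lambda_i$, from the depot if $i\le t$ and from the reserve if $i>t$.

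The reserve ships $R(\mathbf k)+A-c_0-t\Delta\le A$ units, and the depot ships at most $Y+A$ units. Send all that is left at the sources to the surplus destination in Stage 1. By (3), this meets its requirement exactly. The plan is feasible in both versions, and by (7) its value is at most $B+\rho(\mathbf k)$. □

**Lemma 4.6.** *If the tests have lengths $\ell_1,\dots,\ell_h$, then*

$$
m=2|V|+2,\qquad n=O(|V|+qrN+L),\qquad |V|\le M=O\Big(|V|+qrN+\sum_i\ell_i^2\Big).
$$

*All times are at most $(q+1)N$, and all other numbers are $O(qrNL|V|15^D)$. The instance can be written down in time $M\beta^{O(1)}$.*

*Proof.* The counts follow from (a)–(e). Let $W_d$ be the total weight of the wires of depth at least $d$, before the input weights are raised. A gate that reads such a wire has depth at least $d+1$, and every gate reads two wires. So $W_d\le L|V|+14W_{d+1}$, with $W_{D+1}=0$. This gives $\Omega\le W_0\le15^DL|V|$. Each of $\Lambda$, $A$ and $Y$ is $O(qrNW_0)$. All data are obtained with $O(M)$ arithmetic operations. □

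## 5. Numerical example

Take $q=1$ and $r=2$, with inputs $w_1,w_2$, one gate $w_3=w_1\oplus w_2$, and the single test $(w_3,1)$. Then

$$N=H=4,\quad \omega_{w_3}=1,\quad \Omega=8,\quad \Lambda=c_0=17,\quad \Delta=32,\quad A=145.$$

The free version is an $8\times19$ instance of TSCTMTP-F with $F_1=316$ and $F_2=145$.

For the Stage-1 threshold 5, the input is $00$. The six destinations $j(w,k)$ with $k\ge2$ take 96 units from the reserve. The two with $k=1$ exhaust $(w_1,0)$ and $(w_2,0)$ and lack 16 units. The gate destination $(0,0)$ and the test destination need three units, and $(w_3,0)$ supplies one. The other gate destinations are served by $(w_1,1)$ and $(w_2,1)$. So $R=96+16+2=114$. As $17+3\cdot32=113$, Stage 2 needs time 4.

For the threshold 6, the input is $01$. Now $(w_3,1)$ supplies one unit to the gate destination $(0,1)$, and $(w_3,0)$ serves the test destination. So $R=64+16+1=81$, and Stage 2 needs time 2.

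TABLE 1. Trade-off between the two stages.

| Stage-1 threshold | Input | Output | $R$ | Least Stage-2 time | Total |
|---|---|---|---|---|---|
| 5 | 00 | 0 | 114 | 4 | 9 |
| 6 | 01 | 1 | 81 | 2 | 8 |
| 7 | 10 | 1 | 49 | 1 | 8 |
| 8 | 11 | 0 | 18 | 1 | 9 |

Table 1 lists all four cases. The total equals $B=8$ exactly on the satisfying inputs.

## 6. Computational complexity of $P(K,p)$

**Lemma 6.1.** *Fix $K$, $p$ and a rational $\alpha\in(0,1]$. From a circuit with $g$ gates and a sufficiently large number $v$ of inputs, one can construct in time $M(g+v)^{O(1)}$ an integer $B$ and an instance of $P(K,p)$ with*

$$
M=O\big(2^{v/(1+\alpha q)}(g+v)\big),\qquad\beta=O(g+v),\qquad s\le B+1\le M^\alpha .
$$

*Its optimal value is $B$ if the circuit is satisfiable, and $B+1$ otherwise.*

*Proof.* Put $r=\lfloor\alpha v/(1+\alpha q)\rfloor\ge1$, $N=2^r$ and $B=q(q+1)N$. Then

$$
N\le N^{1/\alpha}\le2^{v/(1+\alpha q)},\qquad 2^{v-qr}\le2^q\,2^{v/(1+\alpha q)} .
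$$

Keep the first $qr$ inputs. For each assignment of the other $v-qr$ inputs, make a copy of all gates in which these other inputs are replaced by constant gates. Give each copy one test, stating that its output is 1. Add $\lceil(B+1)^{1/\alpha}\rceil$ unused constant gates, so that $M^\alpha\ge B+1$.

The new circuit has depth at most $g+1$ and $O(2^{v/(1+\alpha q)}(g+v))$ wires. Some input makes some test true exactly when the given circuit is satisfiable.

Apply the construction of Section 4.2. If $p=K$, use the exact version. If $p<K$, use the free version and add $K-p-1$ empty stages. Theorem 4.5 and Lemma 4.6 give the claims, since $s\le(q+1)N+1\le B+1$. □

The main result can now be proved.

**Theorem 6.2.** *Let $K\ge2$, $1\le p\le K$ and $q=\min\{p,K-1\}$.*

(i) *$\gamma\,(q+1)\le\eta(K,p)\le q+1$.*

(ii) *For every $a>\gamma$ there is a constant $c$, independent of $K$ and $p$, such that $\eta(K,p)\le aq+c$.*

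*Consequently, $\eta(K,p)=\min\{K,p+1\}$ holds for all $K$ and $p$ if and only if $\gamma=1$. In particular, if $\gamma=1$, the optimal exponent of TSCTMTP-F is 2.*

*Proof.* (i) The upper bound follows from Theorem 4.2, as $s\le M+1$. Suppose that $P(K,p)$ is solvable in time $O(M^a\beta^{O(1)})$ with $a\ge1$. By Lemma 6.1 with $\alpha=1$, circuit satisfiability is decidable in time $2^{av/(q+1)}(g+v)^{O(1)}$. Hence $\gamma\le a/(q+1)$.

(ii) For a given vector in $\mathcal T^q$, Step 2 of Algorithm-D is a single polynomial time procedure that works for all $K$ and $p$. Fix an instance and a bound $B'$, and apply the standard simulation of polynomial time algorithms by circuits. This yields a circuit with $q\lceil\log_2s\rceil$ inputs that accepts exactly the codes of those vectors for which Step 2 records a plan of value at most $B'$. Its size and construction time are at most $(KM\beta)^{c'}$ for an absolute constant $c'$.

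This circuit is satisfiable exactly when $\mathrm{OPT}\le B'$. Since $a>\gamma$, its satisfiability is decidable in time $(2s)^{aq}(KM\beta)^{c}$, where $c$ depends only on $a$. Find $\mathrm{OPT}$ by binary search on $B'$, and then find an optimal vector by fixing its bits one at a time. For fixed $K$ this takes $O(\beta)$ calls. Step 2 then gives an optimal plan, so $\eta(K,p)\le aq+c$.

If $\gamma=1$, part (i) gives $\eta(K,p)=q+1$. If $\gamma<1$, part (ii) with $\gamma<a<1$ gives $\eta(K,p)<q+1$ for all large $q$. □

For $K=2$, the constructed instances have the special forms of Remark 2.1. The lower bound $2\gamma$ therefore also applies to the problems of [17, 20] and [21].

Next, both running times in Theorem 4.2 are shown to be optimal when $s$ or $1/\varepsilon$ is a fixed power of $M$.

**Theorem 6.3.** *Assume $\gamma=1$. Fix $K$, $p$, a rational $\alpha\in(0,1]$ and $\delta>0$. No algorithm with running time $O(M^{1+\alpha q-\delta}\beta^{O(1)})$ does either of the following:*

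(i) *solves all instances of $P(K,p)$ with $s\le M^\alpha$;*

(ii) *finds a plan of value at most $(1+M^{-\alpha})\mathrm{OPT}$ for every feasible instance of $P(K,p)$.*

*Proof.* We may assume $\delta\le\alpha q$. The instances of Lemma 6.1 satisfy $s\le M^\alpha$ and $(1+M^{-\alpha})B<B+1$. Either algorithm would therefore distinguish the optimal values $B$ and $B+1$. Circuit satisfiability would be decided in time $2^{(1-\delta/(1+\alpha q))v}(g+v)^{O(1)}$, contrary to $\gamma=1$. □

The instances of Lemma 6.1 have few links compared with $mn$. The tests give a bound in terms of the whole table, because they add no sources.

**Theorem 6.4.** *Assume $\gamma_{\rm CNF}=1$. For fixed $K$, $p$ and $\delta>0$, problem $P(K,p)$ cannot be solved in time $O((mn)^{q+1-\delta})$, even when all data are bounded by a fixed polynomial in $mn$.*

*Proof.* We may assume $\delta\le q$. Take a formula with $v\ge q+1$ variables and $g$ clauses, and put $r=\lfloor v/(q+1)\rfloor$. Use the first $qr$ variables as inputs. For each clause $C$, build a wire $w_C$ that indicates whether these variables satisfy $C$. Balanced trees do this with $O(gv)$ gates in all and depth $O(\log v)$.

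For each assignment of the other $v-qr$ variables, form the test consisting of the literals $(w_C,1)$ for all clauses $C$ that this assignment does not satisfy. If one of these lists is empty, the formula is satisfiable. Otherwise, it is satisfiable exactly when some input makes some test true. Also $L\le g2^{v-qr}$.

Apply Section 4.2, choosing the version as in Lemma 6.1. Lemma 4.6 gives

$$m=O(gv),\qquad mn\le2^{v/(q+1)}(g+v)^{O(1)}.$$

All data are polynomial in $mn$, because $|V|\le m$, $L\le n$, $qrN\le n$, $15^D=v^{O(1)}$ and $v=O(n)$. By Theorem 4.5, the supposed algorithm decides the formula in time $2^{(1-\delta/(q+1))v}(g+v)^{O(1)}$, contrary to $\gamma_{\rm CNF}=1$. □

The construction also limits stopping rules. An *optimality test* is a deterministic algorithm that receives an instance, a plan and an auxiliary string, such as a list of dual variables. It must accept for some string if and only if the plan is optimal.

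The following theorem of Williams [19] is used. Suppose that there is a superpolynomial function $\psi$ such that, for every $k$, unsatisfiability of circuits with $v$ inputs and $v^k$ gates is recognized nondeterministically in time $2^v\,\mathrm{poly}(v^k)/\psi(v)$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

**Corollary 6.5.** *Suppose that, for some fixed $K$, $p$ and $0<\delta\le q$, problem $P(K,p)$ has an optimality test running in time $O(M^{q+1-\delta}\beta^{O(1)})$. Then unsatisfiability of circuits is recognized nondeterministically in time $2^{(1-\delta/(q+1))v}(g+v)^{O(1)}$, and $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* Use Lemma 6.1 with $\alpha=1$. Guess a plan and an auxiliary string. Check (1), check that the plan has value $B+1$, and run the test. Some guess is accepted exactly when $\mathrm{OPT}=B+1$, that is, when the circuit is unsatisfiable. The last claim follows from Williams' theorem. □

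Finally, let $K$ and $p$ be part of the input. The class W[P] consists of the parameterized problems decided by a nondeterministic Turing machine in $f_1(\kappa)\nu^{O(1)}$ steps, of which at most $f_2(\kappa)\log\nu$ are nondeterministic. Here $\nu$ is the input length, $\kappa$ is the parameter, and $f_1,f_2$ are computable (refer to [6], Chap. 3).

**Theorem 6.6.** *With data in binary, deciding whether an instance of $P(K,p)$ has a plan of value at most a given bound is W[P]-complete, both with parameter $K$ and with parameter $p$.*

*Proof.* For membership, guess a vector of $\mathcal T^q$ with $q\lceil\log_2s\rceil$ bits and perform Step 2 of Algorithm-D. Note that $q\le p\le K$.

For hardness, take a machine as above and an input of length $\nu\ge2$. Encode its nondeterministic choices by $q$ blocks of $r=\lceil\log_2\nu\rceil$ bits, where $q\ge1$ is a computable function of $\kappa$. Simulate the machine by a circuit with these inputs, of size polynomial in $q$, $f_1(\kappa)$ and $\nu$. Use one test, stating that the machine accepts.

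Since $N\le2\nu$, Lemma 4.6 shows that the free version is constructed in time polynomial in $q$, $f_1(\kappa)$ and $\nu$. It has $K=q+1$ and $p=q$. By Theorem 4.5, it has a plan of value at most $B$ exactly when the machine accepts. □

## 7. Concluding remarks

(1) If $\gamma=1$, threshold enumeration with an almost-linear flow algorithm attains the optimal exponent of $M$, for TSCTMTP-F and for every fixed number of stages. The network method asked for in [11] may be faster in practice, but its worst-case exponent cannot then be below 2.

(2) The lower bounds are conditional. By Theorem 6.2, the hypothesis $\gamma=1$ is necessary for the statement about all $K$ and $p$ together. It has not been shown to be necessary for two stages alone.

(3) The hard instances are either sparse (Thms. 6.2 and 6.3) or have few sources (Thm. 6.4), and their quantities are large. The optimal running time for full square tables, and for instances with unit availabilities and requirements, is not determined here.
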